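# A Short Proof of the Convergence of Matching Pursuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Mallat and Zhang [9]. For any dictionary of unit vectors in a real or complex Hilbert space, and any fixed optimality factor $0<\alpha\le 1$, a matching pursuit recovers the orthogonal projection of a signal on the closed span of the dictionary, and conserves its energy. The proof rests on one inequality for finite paths whose steps are parallel to dictionary vectors. This inequality follows from the Pythagorean theorem by an induction that removes one end of the path, a device used by Sakai [11] for products of projections. We need neither the lemma of Jones [8] on square summable sequences, nor subsequences, nor weak convergence. The same proof gives convergence when the coefficients have relative errors bounded by a constant smaller than 1.

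## 1 Introduction

A walker whose steps become shorter and shorter does not necessarily arrive anywhere. Even if the squares of the step lengths have a finite sum, the walk may drift or circle forever. This cannot happen when the steps are mutually orthogonal, which is why orthogonal expansions converge. The residues of a matching pursuit perform such a walk in the signal space. Their steps are square summable, but they are taken along the vectors of a redundant dictionary, which may be far from orthogonal. One must therefore explain why the greedy choice of these vectors forces the walk to have a limit.

This question was raised by Huber [7] for the projection pursuit regressions of Friedman and Stuetzle [3], and was answered by Jones [8]. Mallat and Zhang adapted the argument of Jones to matching pursuits, in Theorem 1 of [9]. Section 2 defines the algorithm and states this theorem in its full generality.

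The proof is in section 3. We show that a path which follows dictionary directions cannot travel far, unless the points that it visits are correlated with the dictionary. This is a statement about finitely many vectors, which involves neither the greedy rule nor the step sizes. For a matching pursuit, the correlations are square summable, and the statement gives the Cauchy criterion directly. Section 4 applies the same argument to pursuits with inexact coefficients.

The earlier proofs that we know must control the sum of the absolute values of the coefficients, which may diverge. This sum does not appear here. Section 5 compares the arguments, and explains what our induction owes to the work of Sakai [11].

**Notations**

The space $\mathbf H$ is a real or complex Hilbert space, whose inner product is linear in its first variable. A dictionary is a non-empty family $\mathcal D=(g_\gamma)_{\gamma\in\Gamma}$ of unit vectors of $\mathbf H$. We write $\mathbf V$ for its closed linear span, $\mathbf W=\mathbf V^\perp$, and $\mathbf P_{\mathbf V}$, $\mathbf P_{\mathbf W}$ for the corresponding orthogonal projectors. The correlation of $x\in\mathbf H$ with the dictionary is

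$$\sigma(x)=\sup_{\gamma\in\Gamma}|\langle x,g_\gamma\rangle|. \tag{1}$$

If $g$ is a unit vector and $v\in\mathbf H$, then $v-\langle v,g\rangle g$ is orthogonal to $g$. For any scalar $t$, the Pythagorean theorem thus gives

$$\|v-tg\|^2=\|v\|^2-|\langle v,g\rangle|^2+|t-\langle v,g\rangle|^2. \tag{2}$$

## 2 Residues of a Matching Pursuit

Let us fix a signal $f\in\mathbf H$ and an optimality factor $0<\alpha\le1$. A matching pursuit starts from $R^0f=f$. At step $n$, it selects a dictionary vector $g_{\gamma_n}$ whose coefficient $c_n=\langle R^nf,g_{\gamma_n}\rangle$ satisfies

$$|c_n|\ge\alpha\,\sigma(R^nf), \tag{3}$$

and it forms the next residue

$$R^{n+1}f=R^nf-c_n\,g_{\gamma_n}. \tag{4}$$

Such a vector always exists if $\alpha<1$. For $\alpha=1$, the algorithm is defined when the successive suprema are attained. We consider any sequence that satisfies (3) and (4), so the rule that chooses among admissible vectors plays no role.

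Equation (2) with $v=R^nf$ and $t=c_n$ gives $\|R^{n+1}f\|^2=\|R^nf\|^2-|c_n|^2$. Summing (4) and this identity over $n<m$ yields

$$f=\sum_{n=0}^{m-1}c_n\,g_{\gamma_n}+R^mf,
\qquad
\|f\|^2=\sum_{n=0}^{m-1}|c_n|^2+\|R^mf\|^2. \tag{5}$$

The following theorem describes the limit of these two decompositions.

**Theorem 1 (Jones; Mallat and Zhang)** *Let $f\in\mathbf H$ and $0<\alpha\le1$. Any sequence of residues defined by (3) and (4) satisfies*

$$\lim_{m\to+\infty}\|R^mf-\mathbf P_{\mathbf W}f\|=0. \tag{6}$$

*Moreover,*

$$\mathbf P_{\mathbf V}f=\sum_{n=0}^{+\infty}c_n\,g_{\gamma_n}
\qquad\text{and}\qquad
\|\mathbf P_{\mathbf V}f\|^2=\sum_{n=0}^{+\infty}|c_n|^2. \tag{7}$$

The dictionary may be uncountable and need not span $\mathbf H$. When $\mathbf V=\mathbf H$, the residues tend to zero and (7) is an expansion of $f$ itself.

## 3 Convergence Along Dictionary Paths

We call *path* a finite or infinite sequence of vectors of $\mathbf H$ in which the difference of any two consecutive terms is a scalar multiple of a dictionary vector. The next lemma bounds the distance between the two ends of a path.

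**Lemma 1** *Any finite path $x_m,x_{m+1},\dots,x_p$ satisfies*

$$\|x_m-x_p\|^2\le 4\sum_{n=m}^{p}\sigma(x_n)^2. \tag{8}$$

*Proof:* We use induction on $p-m$, the case $p=m$ being trivial. Reversing a path gives a path and changes neither side of (8), so we may suppose that $\sigma(x_p)\le\sigma(x_m)$. Write $x_{m+1}=x_m-tg$ with $g\in\mathcal D$. Equation (2) applied to $v=x_m-x_p$ implies

$$\|x_m-x_p\|^2\le|\langle x_m-x_p,g\rangle|^2+\|x_{m+1}-x_p\|^2. \tag{9}$$

The first term on the right is at most $(\sigma(x_m)+\sigma(x_p))^2\le4\sigma(x_m)^2$. The second is at most $4\sum_{n=m+1}^{p}\sigma(x_n)^2$, by the induction hypothesis. □

*Proof of Theorem 1:* The residues form a path, and (3) and (5) give

$$\sum_{n=0}^{+\infty}\sigma(R^nf)^2\le\frac{\|f\|^2}{\alpha^2}. \tag{10}$$

By Lemma 1, $(R^nf)$ is therefore a Cauchy sequence. Let $r$ be its limit. For each $\gamma$, we have $|\langle R^nf,g_\gamma\rangle|\le\sigma(R^nf)\to0$, so $r\in\mathbf W$. Each $f-R^nf$ belongs to the closed space $\mathbf V$, so $f-r\in\mathbf V$. Hence $r=\mathbf P_{\mathbf W}f$, which is (6). Letting $m$ tend to $+\infty$ in (5) gives (7). □

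This is the whole proof. It also provides a quantitative form of convergence. Suppose that $m_1<p_1<m_2<\dots<m_J<p_J$, and that $\|R^{m_j}f-R^{p_j}f\|\ge\epsilon>0$ for each $j$. Adding the inequalities (8) over these disjoint intervals and using (10), we get

$$J\le\frac{4\|f\|^2}{\alpha^2\epsilon^2}. \tag{11}$$

The number of separate displacements of size $\epsilon$ thus has a bound which depends neither on the dictionary nor on the dimension. Appendix A shows that, for general paths and dictionaries, the constant 4 of Lemma 1 cannot be reduced.

## 4 Matching Pursuit With Inexact Coefficients

In numerical computations, the multiple of $g_{\gamma_n}$ that is subtracted may differ from the exact inner product, because it is rounded or deliberately damped. The residues are then

$$x_0=f,\qquad x_{n+1}=x_n-t_n\,g_{\gamma_n}, \tag{12}$$

where $t_n$ approximates $c_n=\langle x_n,g_{\gamma_n}\rangle$. They still form a path, so Lemma 1 applies without modification.

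**Theorem 2** *Let $0<\alpha\le1$ and $0\le\eta<1$. Suppose that for all $n\ge0$*

$$|c_n|\ge\alpha\,\sigma(x_n)\qquad\text{and}\qquad|t_n-c_n|\le\eta\,|c_n|. \tag{13}$$

*Then $x_n$ converges in norm to $\mathbf P_{\mathbf W}f$, and $\mathbf P_{\mathbf V}f=\sum_{n=0}^{+\infty}t_n\,g_{\gamma_n}$.*

The proof is in Appendix B. This stability is known from the work of Gribonval and Nielsen [6], who allow more general errors. We include it because it requires no further idea.

## 5 Comparison With Earlier Proofs

The proof of Jones [8], as presented in Appendix A of [9], also begins with the energy identity (5), and ends by identifying the limit as we do. In between, it obtains the Cauchy property in three stages. First, the greedy rule gives the cross term estimate

$$|\langle R^mf-R^qf,R^qf\rangle|\le\frac{|c_q|}{\alpha}\sum_{n=0}^{q}|c_n|\qquad\text{for } m<q. \tag{14}$$

The right-hand side need not tend to zero for a square summable sequence. A separate lemma is thus needed, which proves that

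$$\liminf_{q\to+\infty}\;|c_q|\sum_{n=0}^{q}|c_n|=0. \tag{15}$$

Finally, two given residues are compared with a third one, whose index $q$ is chosen far away by means of (15). Both distances are estimated from (14) and from the convergence of the norms $\|R^nf\|$. This remains the standard scheme. It is found in Chapter 2 of Temlyakov's book [14], and in the extension to convex sets by Borodin and Kopecká [1]. Lemma 1 replaces all three stages.

The shortest variant that we know uses weak convergence, in the manner of convergence proofs in Banach spaces [4] [14]. After reducing to $f\in\mathbf V$, one shows by boundedness and density that $R^qf$ tends weakly to zero. Equation (14) with $m=0$, together with (15), then gives a subsequence along which $\|R^qf\|$ tends to zero, and the monotonicity of the norms concludes. One can derive (15) from the Cauchy–Schwarz inequality and the divergence of the harmonic series. This variant keeps the first two stages, and exchanges the third for a weak limit and a subsequence. The sums $\sum_{n\le q}|c_n|$ also drive the rate estimates of DeVore and Temlyakov [2] and their recent refinements [12], which hold for restricted classes of signals.

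In section 3, there is no cross term to sum, no lemma on numerical sequences and no auxiliary index. The distance between any two residues is bounded by a tail of the convergent series (10). The only geometric tool is the identity (2), which was already needed for the conservation of energy.

The closest antecedent of Lemma 1 comes from a different problem. Sakai [11] studies successive orthogonal projections on finitely many subspaces, when each subspace recurs with bounded gaps. He proves that the iterates satisfy

$$\|x_m-x_p\|^2\le A\sum_{n=m}^{p-1}\|x_{n+1}-x_n\|^2, \tag{16}$$

where $A$ depends on the bound on the gaps. His induction, of which Ginat [5] gives an exposition, removes a block of steps from the end of the interval that carries more energy. The idea of removing the heavier end is thus due to Sakai. His theorem is not used here, and its hypotheses exclude a general matching pursuit, which may never select the same vector twice. Our contribution is to weigh the ends with $\sigma$. The induction then proceeds one point at a time, holds for any path in any dictionary, and yields Theorem 1. We have not found Lemma 1 or this proof of the theorem in the literature.

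The method of Jones keeps an advantage beyond the setting of Theorem 1. It extends to optimality factors $\alpha_n$ that vary with $n$ and may tend to zero. For these, Temlyakov [13] obtained a necessary and sufficient condition for convergence, which Novikov [10] has put in closed form. Our estimate (10) uses a fixed $\alpha>0$, as in [9], and does not recover that criterion.

## 6 Conclusion

The convergence of a matching pursuit with a fixed optimality factor results from two independent facts. The greedy rule makes the correlations of the residues square summable, and any dictionary path with square summable correlations converges. The second fact does not depend on how the directions or the step sizes are chosen. To prove the convergence of another pursuit that moves along one dictionary vector at a time, it is therefore enough to verify the first.

## Appendix A: *Optimality of the Constant in Lemma 1*

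Let $\mathcal D$ be the canonical basis of $\mathbf H=\mathbf R^N$. For $0\le n\le N$, let $x_n$ be the vector whose first $n$ coordinates are equal to $-1$ and whose other coordinates are equal to $1$. Consecutive vectors differ in one coordinate, so they form a path, and $\sigma(x_n)=1$ for all $n$. Hence

$$\|x_0-x_N\|^2=4N
\qquad\text{and}\qquad
\sum_{n=0}^{N}\sigma(x_n)^2=N+1. \tag{17}$$

The ratio tends to 4 as $N$ increases, so no smaller constant is valid in (8) for all dictionaries. □

## Appendix B: *Proof of Theorem 2*

Equations (2) and (13) give

$$\|x_n\|^2-\|x_{n+1}\|^2=|c_n|^2-|t_n-c_n|^2\ge(1-\eta^2)\,\alpha^2\,\sigma(x_n)^2. \tag{18}$$

Summing over $n$, we obtain

$$\sum_{n=0}^{+\infty}\sigma(x_n)^2\le\frac{\|f\|^2}{(1-\eta^2)\,\alpha^2}. \tag{19}$$

By Lemma 1, the path $(x_n)$ is a Cauchy sequence. Its limit $r$ belongs to $\mathbf W$ because $\sigma(x_n)\to0$. By (12), $f-r=\sum_{n=0}^{+\infty}t_n\,g_{\gamma_n}$, and this vector belongs to $\mathbf V$. Hence $r=\mathbf P_{\mathbf W}f$ and $f-r=\mathbf P_{\mathbf V}f$. □
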